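\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{On the smallest eigenvalue of a high-dimensional\\ Kendall's rank correlation matrix with strong dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when Kendall's rank correlation matrix of $p$ dependent variables can be stably inverted if the sample size $n$ is far below $p$. For Gaussian and multivariate $t$ copulas, it is enough to look at pairs of variables. Fix $\delta>0$ and suppose that all pairwise population Kendall correlations are at most $1-\delta$ in absolute value. Then, with high probability, the smallest eigenvalue is at least of order $\delta/\sqrt{\log p}$ once $n$ exceeds $\sqrt p$ by a polylogarithmic factor. The latent correlation matrix may be singular and may have any norm. The order of the bound is optimal, and the sample size is optimal up to logarithms. The lower bound comes from a matrix inequality that holds for every distribution with continuous margins. As further applications, we treat general smooth copulas and obtain sharp constants for factor models and weakly dependent data.
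\end{abstract}

\noindent\emph{MSC2020:} Primary 60B20, 62H20; secondary 60E15.\\
\emph{Keywords:} Hoeffding decomposition, Kendall's rank correlation matrix, random matrix theory, smallest eigenvalue.

\section{Introduction}

Regression, discriminant analysis and portfolio selection all use the inverse of an estimated covariance or correlation matrix. Their stability depends on its smallest eigenvalue, which we denote by $\lmin$.

For the sample covariance matrix this quantity is well understood. Bai and Yin (1993) found its limit for independent components. Koltchinskii and Mendelson (2015) and Oliveira (2016) bounded it from below under weak assumptions that allow dependence. Two obstructions cannot be removed: the matrix is singular if $p\ge n$, and it is singular for every $n$ if the variables satisfy a linear relation.

Kendall's rank correlation matrix can escape both. For a sample $x_1,\dots,x_n\in\R^p$, let $A_{ij}=\sign(x_i-x_j)$, with the sign taken in each coordinate, and put
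\[
K_n=\binom n2^{-1}\sum_{1\le i<j\le n}A_{ij}A_{ij}\T .
\]
Its rank can be as large as $\binom n2$. For independent components, Bandeira, Lodhia and Rigollet (2017) showed that its \emph{limiting spectral distribution} (LSD) is supported in $[1/3,\infty)$ when $p\asymp n$, and Bousseyroux, Espana and Smerlak (2025) found the LSD when $p\asymp n^2$. Espana, Le Coz and Smerlak (2024) observed that $K_n$ stays invertible for $p>n$ in experiments based on stock returns, and used this to build portfolios.

For dependent components, Li, Wang and Wang (2023) proved that $K_n$ has the same LSD as the sum of a sample covariance matrix and a deterministic matrix $\Sigma_3\succeq0$. They assume that $p\asymp n$, that $\|\E K_n\|$ is bounded and that certain variances are small. Their result suggests that $\Sigma_3$ acts as a built-in ridge penalty. However, an LSD does not control individual eigenvalues, and their experiments show the approximation deteriorating under a common factor. The spectral norm bounds on $K_n-\E K_n$ of Mitra and Zhang (2014), Wegkamp and Zhao (2016) and Han and Liu (2017) do control $\lmin(K_n)$, but only when $n$ is at least of order $p$. Table~\ref{tab} lists these results.

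\begin{table}[ht]
\centering\small
\caption{Results bearing on the lower spectrum of $K_n$}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & Dependence & Dimension & Controls\\ \hline
Bandeira et al.\ (2017) & none & $p\asymp n$ & LSD\\
Bousseyroux et al.\ (2025) & none & $p\asymp n^2$ & LSD\\
Li, Wang and Wang (2023) & weak & $p\asymp n$ & LSD\\
Spectral norm bounds & allowed & $p\lesssim n$ & $\lmin$\\
This paper & may be strong & $p\le n^2/\mathrm{polylog}(n)$ & $\lmin$\\ \hline
\end{tabular}
\end{table}

We therefore ask \emph{how much dependence the built-in ridge can withstand}. For Gaussian data with correlation matrix $\Sigma$, and for $p$ up to $n^2/\mathrm{polylog}(n)$, the answer has three parts.
\begin{enumerate}
\item If $\|\Sigma\|=o(n/\log p)$, then $\lmin(K_n)\ge\lmin(\Sigma_3)-o_P(1)$. Moreover, $\lmin(\Sigma_3)\ge\frac13\lmin(\E K_n)$, and the constant $1/3$ is sharp.
\item If $\|\Sigma\|/n\to\infty$, however slowly, then $\lmin(K_n)$ can tend to zero while $\lmin(\Sigma_3)\ge1/12$.
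\item For every $\Sigma$, including singular ones, $\lmin(K_n)$ is at least of order $\delta/\sqrt{\log p}$ if the pairwise Kendall correlations stay at a fixed distance $\delta$ from $\pm1$. This order is attained.
\end{enumerate}
The third statement extends to scale mixtures of normals. A similar bound holds for any distribution whose \emph{bivariate} copulas are uniformly smooth. To our knowledge, no lower bound on $\lmin(K_n)$ was available for strongly dependent data with $p\gg n$.

The difficulty is that $K_n$ need not be close to its mean, and that its classical Hoeffding decomposition no longer identifies the stable part. We replace $\Sigma_3$ by a family of matrices $\Gamma(L)$ defined by penalized least squares. This family bounds the expected resolvent of $K_n$ with no assumption on the dependence.

Several ingredients are borrowed. We pass from expectations to probabilities with the blocking argument of Hoeffding (1963) and the matrix Laplace method of Ahlswede and Winter (2002). Bounding a population kernel matrix through high Hadamard powers is a known device for neural networks (Panigrahi, Shetty and Goyal, 2020). In particular, Song (2026) proved that the order $\delta/\sqrt{\log p}$ is tight for the ReLU derivative kernel, a close relative of $\E K_n$; see also Becchetti, Russo and Skorupinski (2026). Our contribution is at the sample level: about $\sqrt p$ observations retain this order, and sampling alone can force it even when $\lmin(\E K_n)$ is bounded away from zero.

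Section~\ref{sec:back} introduces $\Gamma(L)$ and its basic properties. Section~\ref{sec:main} gives the results for general distributions, and Section~\ref{sec:gauss} treats Gaussian ensembles and their scale mixtures. The proofs are in the Appendix.

\section{Background on Kendall's rank correlation matrix}\label{sec:back}

Throughout, $p\ge2$ and $x_1,\dots,x_n$ are i.i.d.\ copies of a vector $X=(X_1,\dots,X_p)\T$ with continuous margins. Increasing transformations of the coordinates leave $K_n$ unchanged, so every assumption concerns only the copula of $X$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $L^2$ norm of a random variable or vector. The symbols $\preceq$ and $\circ$ denote the semidefinite order and the entrywise product. The constants $c,C>0$ are absolute.

\subsection{Hoeffding decomposition}

Let $A_1=\E(A_{12}\mid x_1)$, and define $A_i$ in the same way. The decomposition $A_{ij}=A_i-A_j+\epsilon_{ij}$ gives the three matrices of Li, Wang and Wang (2023),
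\[
\Sigma_1=\cov(A_{12})=\E K_n,\qquad \Sigma_2=\cov(A_1),\qquad \Sigma_3=\cov(\epsilon_{12})=\Sigma_1-2\Sigma_2 .
\]
These matrices do not decide whether $K_n$ is invertible.

\begin{example}\label{ex}
Let $X=R\zeta$, where $R$ is uniform on $(0,1)$ and $\zeta$ is independent of $R$ and uniform on $\{-1,1\}^p$. Then $A_{ij}=\zeta_i$ if $R_i>R_j$, and $A_{ij}=-\zeta_j$ otherwise. Also $A_i=x_i$. Hence $\Sigma_1=I_p$ and $\Sigma_2=\Sigma_3=I_p/3$, exactly as for independent components. Yet $K_n$ has rank at most $n-1$.
\end{example}

\subsection{A penalized Hoeffding remainder}

The vector minimizing $v\T K_nv$ depends on the sample, and each observation can move it a little. To describe this, let $\chi:\R^p\to\R^p$ be square integrable under the law of $X$ and write $\chi_i=\chi(x_i)$. For $L>0$, define
\begin{equation}\label{gamma}
v\T\Gamma(L)v=\min_\chi\Big[\E\big\{(v+\chi_1+\chi_2)\T A_{12}\big\}^2+L\,\E|\chi_1|^2\Big],
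\qquad \gamma(L)=\lmin\{\Gamma(L)\}.
\end{equation}
This is a ridge regression problem, so the minimum is attained and is a quadratic form in $v$; see \eqref{ridge}. The matrix $\Gamma(L)$ increases with $L$ and satisfies $0\preceq\Gamma(L)\preceq\Sigma_1$. In particular, $\gamma(L)\le1$.

\subsection{Preliminary results}

The first proposition connects $\Gamma$ with the sample.

\begin{proposition}\label{res}
For every integer $m\ge2$ and every $\eta>0$,
\[
\E(K_m+\eta I_p)^{-1}\preceq\Big\{1+\frac{2p}{\eta m(m-1)}\Big\}\big\{\Gamma(\eta m)+\eta I_p\big\}^{-1}.
\]
\end{proposition}

The second bounds $\Gamma$ from below. To allow latent variables, suppose that $X$ is a function of a random element $\omega$, and $x_i$ the same function of an independent copy $\omega_i$. For each $k$, let $P_k$ be the conditional expectation given a $\sigma$-field $\mathcal F_k$ with $\sigma(X_k)\subset\mathcal F_k\subset\sigma(\omega)$. Unless stated otherwise, $\omega=X$ and $\mathcal F_k=\sigma(X_k)$. Let $s_k$ be the $k$th coordinate of $A_{12}$, regarded as an element of $L^2(\omega)\otimes L^2(\omega)$.

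\begin{proposition}\label{proj}
Let $\V$ be a closed subspace of $L^2(\omega)$ such that
\begin{equation}\label{light}
\sum_{k=1}^p\|P_kf\|^2\le\Lambda\|f\|^2\qquad\text{for all }f\in\V.
\end{equation}
Let $\Sigma_\V$ be the Gram matrix of the orthogonal projections of $s_1,\dots,s_p$ onto $\V\otimes\V$. Then
\[
\Gamma(L)\succeq(1+4\Lambda/L)^{-1}\Sigma_\V .
\]
\end{proposition}

If $\V$ is the space of centered functions, then $\Sigma_\V=\Sigma_3$. The classical decomposition thus removes the constants, which are shared by all $p$ variables. Under strong dependence other functions, such as functions of a common factor, are also shared by many variables. Condition \eqref{light} asks us to remove these too.

\section{Smallest eigenvalue of $K_n$}\label{sec:main}

We begin with a result that places no restriction on the dependence.

\begin{theorem}\label{main}
Let $X$ have continuous margins.
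\begin{itemize}
\item[(i)] Let $2\le m\le n$ be an integer, $\eta>0$ and $0<\varepsilon<1$. With probability at least $1-p\exp(-\varepsilon\lfloor n/m\rfloor)$,
\[
K_n+\eta I_p\succeq\frac{1-\varepsilon}{1+2p/\{\eta m(m-1)\}}\,\big\{\Gamma(\eta m)+\eta I_p\big\}.
\]
\item[(ii)] If $n\ge4$ and $L\ge n\|\Sigma_1\|$, then $\E\lmin(K_n)\le\gamma(L)+2\sqrt{n/L}$.
\end{itemize}
\end{theorem}

Our asymptotic statements use the regime
\begin{equation}\label{regime}
p\to\infty,\qquad p\log^2p=o(n^2).
\end{equation}
This is the whole range in which $K_n$ can be invertible, up to the logarithm, since $K_n$ is singular when $p>\binom n2$.

\begin{corollary}\label{cor}
(a) Suppose that $\gamma(L)\ge\lambda>0$, that $0<\alpha<1$, and that
\[
n\ge32\big(L/\lambda+\sqrt{p/\lambda}\,\big)\log(p/\alpha).
\]
Then $\lmin(K_n)\ge\lambda/4$ with probability at least $1-\alpha$.

(b) Under \eqref{regime}, if $L=o(n/\log p)$, then $\lmin(K_n)\ge\gamma(L)-o_P(1)$.
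\end{corollary}

The same deterministic function $\gamma$ therefore gives both a lower and an upper bound. Its two arguments differ by a factor of about $\|\Sigma_1\|\log p$. For weakly dependent data the bounds meet. We measure dependence by
\[
\Lambda_0=\sup_{f_1,\dots,f_p}\frac{\var\{\sum_kf_k(X_k)\}}{\sum_k\var\{f_k(X_k)\}},
\]
the largest eigenvalue of nonlinear correlation matrices studied by Guo and Zhang (2022).

\begin{theorem}\label{weak}
Assume \eqref{regime}.
\begin{itemize}
\item[(i)] If $\Lambda_0=o(n/\log p)$, then $\lmin(K_n)\ge\lmin(\Sigma_3)-o_P(1)$.
\item[(ii)] If $\Lambda_0=O(1)$ and $p/n\to\infty$, then $\lmin(K_n)-\lmin(\Sigma_3)\to0$ in probability.
\end{itemize}
\end{theorem}

For example, pairwise independence gives $\Lambda_0=1$ and $\Sigma_3=I_p/3$. It is therefore enough for $\lmin(K_n)\to1/3$ in the range of part (ii).

The next result allows $\Lambda_0$ to be of order $p$. Example~\ref{ex} shows that small Kendall correlations are not sufficient. In that example the bivariate copulas are singular, and we now require them to be regular on a strip.

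\begin{theorem}\label{smooth}
Let $I\subset[0,1]$ be an interval of length $\ell>0$, and let $W\subset L^2(I)$ be a subspace of dimension $d$, where $1\le d\le p$. Suppose that, for all $k\ne l$, the copula of $(X_k,X_l)$ has a density on $I\times[0,1]$ whose $L^2$ distance from $W\otimes L^2[0,1]$ is at most $\ell/(4p)$. If $0<\alpha<1$ and $n\ge C\ell^{-2}\sqrt{pd}\,\log(p/\alpha)$, then
\[
\Pb\Big\{\lmin(K_n)\ge\frac{\ell^2}{128\,d}\Big\}\ge1-\alpha .
\]
\end{theorem}

Here are two cases, in which the implied constants depend on the regularity bounds and $p$ is large.
\begin{itemize}
\item Suppose that the densities have $r\ge2$ derivatives in the first argument on a fixed strip, bounded uniformly in $k,l,p$. Piecewise Taylor polynomials give $d=O(p^{1/r})$. Thus $\lmin(K_n)\gtrsim p^{-1/r}$ with high probability once $n\gtrsim p^{1/2+1/(2r)}\log p$.
\item Suppose that they extend in the first argument to uniformly bounded analytic functions on a fixed disc centered in $(0,1)$. Taylor polynomials on a smaller interval give $d=O(\log p)$. Thus $\lmin(K_n)\gtrsim1/\log p$ with high probability once $n\gtrsim\sqrt p\,(\log p)^{3/2}$.
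\end{itemize}
Nothing is assumed about the joint law beyond its bivariate margins.

\section{Gaussian ensemble and scale mixtures}\label{sec:gauss}

Let $X=\xi G$, where $G\sim N(0,\Sigma)$, $\Sigma$ is a correlation matrix, and $\xi>0$ is independent of $G$. This covers the Gaussian case $\xi=1$ and all multivariate $t$ distributions. Grothendieck's identity, applied conditionally on the scales, gives $\Sigma_1=\frac2\pi\arcsin(\Sigma)$ entrywise. With $\xi_1,\xi_2$ independent copies of $\xi$, put
\[
\delta=1-\max_{k\ne l}|(\Sigma_1)_{kl}|,\qquad
\kappa=\E\frac{\min(\xi_1,\xi_2)}{(\xi_1^2+\xi_2^2)^{1/2}} .
\]
The constant $\kappa$ is positive, and equals $1/\sqrt2$ in the Gaussian case.

\begin{theorem}\label{ell}
Let $\Sigma$ be any correlation matrix with $\delta>0$, and put $\lambda=\kappa\delta/\sqrt{\log p}$. If $0<\alpha<1$ and $n\ge C(1/\lambda+\sqrt{p/\lambda}\,)\log(p/\alpha)$, then
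\[
\Pb\Big\{\lmin(K_n)\ge\frac{c\,\kappa\,\delta}{\sqrt{\log p}}\Big\}\ge1-\alpha .
\]
On the other hand, $\E\lmin(K_n)\le\delta$ for every $n\ge2$.
\end{theorem}

For fixed $\kappa$ and $\delta$, a sample size of order $\sqrt p\,(\log p)^{5/4}$ suffices with $\alpha=1/p$. The most correlated pair then determines $\lmin(K_n)$ within a factor of order $\sqrt{\log p}$. Exact linear relations among three or more variables cost no more than this factor. We do not know whether the logarithm in the sample size can be removed.

In the rest of this section $X\sim N(0,\Sigma)$.

\subsection{Index model}

Suppose that a common factor is itself one of the observed variables, as when a market index is listed together with individual stocks:
\begin{equation}\label{index}
X=(F,\ \rho F+\sigma Z_1,\ \dots,\ \rho F+\sigma Z_q)\T,\qquad q=p-1 .
\end{equation}
Here $F,Z_1,\dots,Z_q$ are independent standard normal variables, $\rho=\cos(\pi\delta/2)$ and $\sigma=\sin(\pi\delta/2)$. The largest Kendall correlation is $1-\delta$.

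\begin{proposition}\label{sharp}
In model \eqref{index}, if $0<\delta\le1/2$ and $q>n\ge2$, then
\[
\E\lmin(K_n)\le\frac{2\delta}{\sqrt{\log(q/n)}}+\sqrt{\frac nq}.
\]
For $\delta=1/2$, the population matrix satisfies $\lmin(\Sigma_1)\ge1/4$ for every $p$.
\end{proposition}

Fix $\delta$ and $\varepsilon>0$. When $n^{1+\varepsilon}\le p\le n^{2-\varepsilon}$, this bound and Theorem~\ref{ell} show that $\E\lmin(K_n)\asymp\delta/\sqrt{\log p}$ for large $n$, with constants depending only on $\varepsilon$. The lower bound is therefore optimal in both $\delta$ and $p$.

\subsection{Factor model}

If every variable has its own noise, the logarithm disappears, whatever the number and strength of the factors. For $0<\sigma\le1$, define
\[
\varphi(\sigma)=1-\frac4\pi\arcsin\Big(1-\frac{\sigma^2}2\Big)+\frac2\pi\arcsin(1-\sigma^2).
\]

\begin{proposition}\label{factor}
Assume \eqref{regime} and fix $\sigma\in(0,1]$. If $\Sigma\succeq\sigma^2I_p$, then $\lmin(K_n)\ge\varphi(\sigma)-o_P(1)$. If all off-diagonal entries of $\Sigma$ equal $1-\sigma^2$ and $p/n\to\infty$, then $\lmin(K_n)\to\varphi(\sigma)$ in probability.
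\end{proposition}

We have $\varphi(1)=1/3$ and $\varphi(\sigma)\sim\frac2\pi(2-\sqrt2)\sigma$ as $\sigma\to0$. The bound thus scales as the square root of $\lmin(\Sigma)$. The extremal case is the equicorrelated model, which Li, Wang and Wang (2023) used to illustrate the limits of their approximation.

\subsection{Weak dependence and Toeplitz structure}

\begin{proposition}\label{third}
For every correlation matrix $\Sigma$, we have $\Lambda_0=\|\Sigma\|$ and $\lmin(\Sigma_3)\ge\frac13\lmin(\Sigma_1)$. Consequently, under \eqref{regime} and $\|\Sigma\|=o(n/\log p)$,
\[
\lmin(K_n)\ge\tfrac13\lmin(\Sigma_1)-o_P(1).
\]
\end{proposition}

The identity $\Lambda_0=\|\Sigma\|$ is due to Guo and Zhang (2022). The constant $1/3$ is attained at $\Sigma=I_p$ when $p/n\to\infty$. The condition on $\|\Sigma\|$ is optimal up to the logarithm. Indeed, model \eqref{index} with $\delta=1/2$ has $\|\Sigma\|\asymp p$ and $\lmin(\Sigma_3)\ge1/12$, while $\lmin(K_n)\to0$ in probability whenever $p/n\to\infty$.

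Now let $\Sigma=(\rho_{|k-l|})$ be Toeplitz with $\sum_k|\rho_k|<\infty$. Then $\|\Sigma\|$ is bounded, and $\Sigma_3=\frac2\pi\{\arcsin(\Sigma)-2\arcsin(\Sigma/2)\}$ is also Toeplitz. Its smallest eigenvalue converges to the minimum of its symbol (Gray, 2006). Under \eqref{regime} and $p/n\to\infty$, Theorem~\ref{weak} gives
\[
\lmin(K_n)\to\frac13+\frac4\pi\min_t\sum_{k\ge1}\Big(\arcsin\rho_k-2\arcsin\frac{\rho_k}2\Big)\cos(kt)
\]
in probability. For the MA(1) model with $\rho_1=1/2$, the limit is about $0.310$, although $\lmin(\Sigma)\to0$.

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}

\section{Proof of Proposition \ref{res}}

Let $\mathcal H$ be the Hilbert space of square integrable kernels with $\psi(x_1,x_2)=-\psi(x_2,x_1)$. Define bounded operators into $\mathcal H$ by
\[
Sv=v\T A_{12},\qquad T\chi=(\chi_1+\chi_2)\T A_{12}.
\]
For $\psi\in\mathcal H$, the vector kernel $\psi A_{12}$ is symmetric in $(x_1,x_2)$. The adjoints are therefore
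\[
S^*\psi=\E(\psi A_{12}),\qquad T^*\psi=2\E(\psi A_{12}\mid x_1).
\]
The objective in \eqref{gamma} is $\|Sv+T\chi\|^2+L\|\chi\|^2$. It is minimized by $\chi=-L^{-1}T^*(\mathrm{Id}+TT^*/L)^{-1}Sv$, which gives
\begin{equation}\label{ridge}
\Gamma(L)=S^*(\mathrm{Id}+TT^*/L)^{-1}S .
\end{equation}

Take $L=\eta m$, write $\Gamma=\Gamma(L)$, and fix $v\in\R^p$. Set $u=(\Gamma+\eta I_p)^{-1}v$ and $\psi=(\mathrm{Id}+TT^*/L)^{-1}Su$. Then
\begin{equation}\label{cert}
S^*\psi=\Gamma u,\qquad \|\psi\|^2+L^{-1}\|T^*\psi\|^2=\langle\psi,Su\rangle=u\T\Gamma u .
\end{equation}
Write $N=\binom m2$, $\psi_{ij}=\psi(x_i,x_j)$ and $U=N^{-1}\sum_{i<j\le m}\psi_{ij}A_{ij}$. For every $w\in\R^p$,
\begin{align*}
2w\T v-w\T(K_m+\eta I_p)w
&=\frac1N\sum_{i<j}\big\{2\psi_{ij}w\T A_{ij}-(w\T A_{ij})^2\big\}+2w\T(v-U)-\eta|w|^2\\
&\le\frac1N\sum_{i<j}\psi_{ij}^2+\frac{|v-U|^2}\eta .
\end{align*}
The maximum of the left side over $w$ is $v\T(K_m+\eta I_p)^{-1}v$. Since $v-\E U=\eta u$, we obtain
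\[
\E\,v\T(K_m+\eta I_p)^{-1}v\le\|\psi\|^2+\eta|u|^2+\eta^{-1}\E|U-\E U|^2 .
\]

The vector $U$ is a U-statistic of order two. Its Hoeffding decomposition and the identity $|A_{12}|^2=p$ give
\[
\E|U-\E U|^2\le\frac4m\|\E(\psi A_{12}\mid x_1)\|^2+\frac1N\|\psi A_{12}\|^2
=\frac{\|T^*\psi\|^2}m+\frac pN\|\psi\|^2 .
\]
Combining the last two displays with \eqref{cert} yields
\[
\E\,v\T(K_m+\eta I_p)^{-1}v\le\Big(1+\frac p{\eta N}\Big)u\T(\Gamma+\eta I_p)u
=\Big(1+\frac p{\eta N}\Big)v\T(\Gamma+\eta I_p)^{-1}v .
\]
As $v$ is arbitrary, the proposition follows. \qed

\section{Proof of Proposition \ref{proj}}

Let $\psi$ be the projection of $Sv$ onto $\V\otimes\V$. It is antisymmetric, and $\|\psi\|^2=v\T\Sigma_\V v$. For almost every $\omega_1$, the function $f=\psi(\omega_1,\cdot)$ lies in $\V$, while $s_k(\omega_1,\cdot)$ is $\mathcal F_k$-measurable and bounded by one. Hence
\[
\sum_k\{\E(\psi s_k\mid\omega_1)\}^2\le\sum_k\|P_kf\|^2\le\Lambda\,\E(\psi^2\mid\omega_1).
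\]
For any $\chi$, it follows that
\[
|\langle\psi,T\chi\rangle|=2\big|\E\{\chi_1\T\E(\psi A_{12}\mid\omega_1)\}\big|\le2\sqrt\Lambda\,\|\chi\|\,\|\psi\|.
\]
Since $\|\psi\|^2=\langle\psi,Sv+T\chi\rangle-\langle\psi,T\chi\rangle$, the Cauchy--Schwarz inequality gives
\[
\|\psi\|^2\le\big(\|Sv+T\chi\|+2\sqrt\Lambda\|\chi\|\big)^2\le(1+4\Lambda/L)\big(\|Sv+T\chi\|^2+L\|\chi\|^2\big).
\]
Minimizing over $\chi$ finishes the proof. \qed

\section{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

\subsection{The lower bound}

Put
\[
B=\frac{\Gamma(\eta m)+\eta I_p}{1+2p/\{\eta m(m-1)\}},\qquad r=\lfloor n/m\rfloor .
\]
Let $K^{(1)},\dots,K^{(r)}$ be the Kendall matrices of $r$ disjoint blocks of $m$ observations, and set $Y_j=B^{-1/2}(K^{(j)}+\eta I_p)B^{-1/2}$. These matrices are independent and positive definite. Proposition~\ref{res} says that $\E Y_j^{-1}\preceq I_p$. Since $e^{-y}\le e^{-1}/y$ for $y>0$, we have $\E e^{-Y_j}\preceq e^{-1}I_p$.

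Apply the Golden--Thompson inequality $\tr e^{M+M'}\le\tr(e^Me^{M'})$ to remove one block at a time. This gives
\[
\E\tr\exp\{-(Y_1+\dots+Y_r)\}\le pe^{-r}.
\]
The average of $Y_1+\dots+Y_r$ over all permutations of the sample is $rY$, where $Y=B^{-1/2}(K_n+\eta I_p)B^{-1/2}$. The map $M\mapsto\tr e^M$ is convex on symmetric matrices, so $\E\tr e^{-rY}\le pe^{-r}$. By Markov's inequality,
\[
\Pb\{\lmin(Y)<1-\varepsilon\}\le e^{r(1-\varepsilon)}\,pe^{-r}=pe^{-\varepsilon r}.
\]
This proves part (i).

\subsection{The upper bound}

Let $v$ be a unit eigenvector of $\Gamma(L)$ for $\gamma(L)$, and let $\chi$ attain the minimum in \eqref{gamma}. Then $\|\chi\|^2\le1/L$. With $\mu=\E\chi_1$, define
\[
w=v+2\mu+\sum_{i=1}^n(\chi_i-\mu)=v+\chi_1+\chi_2+\sum_{i=3}^n(\chi_i-\mu).
\]
This is a symmetric function of the sample, and the last sum is centered and independent of $(x_1,x_2)$. Therefore
\[
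\E\,w\T K_nw=\E(w\T A_{12})^2\le\|Sv+T\chi\|^2+n\|\Sigma_1\|\,\|\chi\|^2\le\gamma(L).
\]
As $n\ge4$, we also have
\[
\E|w-v|^2=4|\mu|^2+n\E|\chi_1-\mu|^2\le n\|\chi\|^2\le n/L.
\]
Finally, $0\le\lmin(K_n)\le1$ and $1-|w|^2\le2(1-|w|)\le2|w-v|$. Hence $\lmin(K_n)\le w\T K_nw+2|w-v|$, and taking expectations proves part (ii). \qed

\subsection{Proof of Corollary \ref{cor}}

For (a), apply Theorem~\ref{main}(i) with $\varepsilon=1/2$, $\eta=\lambda/4$ and $m=\lceil4L/\lambda+6\sqrt{p/\lambda}\,\rceil+1$. Then $\eta m\ge L$ and $2p/\{\eta m(m-1)\}\le1/4$. Since $\lambda\le1$, we have $m\le8(L/\lambda+\sqrt{p/\lambda})$. Thus $n/m\ge4\log(p/\alpha)>1$, and so $\lfloor n/m\rfloor\ge2\log(p/\alpha)$. With probability at least $1-\alpha$,
\[
\lmin(K_n)\ge\frac25\cdot\frac{5\lambda}4-\frac\lambda4=\frac\lambda4 .
\]

For (b), fix $\varepsilon\in(0,1)$ and take $\eta=\varepsilon$ and $m=\lfloor\varepsilon^2n/\log p\rfloor$. Then $p/m^2\to0$, and eventually $2\le m\le n$ and $\eta m\ge L$. Outside an event of probability at most $e\,p^{1-1/\varepsilon}\to0$, we get $\lmin(K_n)\ge\gamma(L)-2\varepsilon-o(1)$. \qed

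\section{Proof of Theorem \ref{weak}}

On centered functions, the map $(f_1,\dots,f_p)\mapsto\sum_kf_k(X_k)$ has squared norm $\Lambda_0$. Its adjoint is $f\mapsto(P_1f,\dots,P_pf)$. So \eqref{light} holds with $\Lambda=\Lambda_0$ on the space of centered functions, and
\[
\Gamma(L)\succeq(1+4\Lambda_0/L)^{-1}\Sigma_3.
\]
Part (i) follows from Corollary~\ref{cor}(b) with $L=(\Lambda_0n/\log p)^{1/2}$.

For (ii), the definition of $\Lambda_0$ gives, for every $a\in\R^p$,
\begin{equation}\label{add}
\E(a\T A_1)^2\le\Lambda_0|a|^2,\qquad \E\big[\{a\T(A_{12}-A_1)\}^2\mid x_1\big]\le\Lambda_0|a|^2,\qquad \var(|A_1|^2)\le\Lambda_0p .
\end{equation}
In the second bound $a$ may depend on $x_1$. The first two bounds imply $\|\Sigma_1\|\le2\Lambda_0$.

Put $L=(n^2p)^{1/3}$ and $h=(np^2)^{1/3}$, so that $n\ll L\ll h\ll p$. The coordinates of $A_1$ are uniform on $[-1,1]$, so $\E|A_1|^2=p/3$. By Chebyshev's inequality, $\Pb(|A_1|^2<h)=O(1/p)$. Let $v$ be a unit eigenvector of $\Sigma_3$ for its smallest eigenvalue, and define
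\[
\chi_1=-\frac{(v\T A_1)A_1}{|A_1|^2}\,\mathbf 1\{|A_1|^2\ge h\}.
\]
Then $\|\chi\|^2\le\Lambda_0/h$, so $L\|\chi\|^2\to0$. Moreover $(v+\chi_1+\chi_2)\T A_{12}=v\T\epsilon_{12}+R_{12}-R_{21}$, where
\[
R_{12}=v\T A_1+\chi_1\T A_{12}=(v\T A_1)\mathbf 1\{|A_1|^2<h\}+\chi_1\T(A_{12}-A_1).
\]
By \eqref{add}, $\E R_{12}^2\le h\,\Pb(|A_1|^2<h)+\Lambda_0^2/h\to0$. Hence $\gamma(L)\le\lmin(\Sigma_3)+o(1)$.

Theorem~\ref{main}(ii) now gives $\E\lmin(K_n)\le\lmin(\Sigma_3)+o(1)$. The difference $\lmin(K_n)-\lmin(\Sigma_3)$ is bounded, and its negative part tends to zero in probability by (i). It therefore tends to zero in $L^1$. \qed

\section{Proof of Theorem \ref{smooth}}

We may assume that each $X_k$ is uniform on $[0,1]$. Put $\theta=\ell/(4p)$. Let $\V_k$ consist of the variables $\phi(X_k)$, where $\phi\in L^2[0,1]$ is supported on $I$ and orthogonal to $W$. Integrating $\phi$ against the copula density and using the hypothesis gives
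\begin{equation}\label{cross}
\|P_lf\|\le\theta\|f\|\qquad(f\in\V_k,\ l\ne k).
\end{equation}

\emph{Step 1: condition \eqref{light}.} Let $\V=\V_1+\dots+\V_p$. For $f=\sum_kf_k$ with $f_k\in\V_k$, write $t^2=\sum_k\|f_k\|^2$. By \eqref{cross},
\[
\|f\|^2\ge(1-p\theta)t^2\ge\tfrac34t^2,\qquad \|P_lf\|\le\|f_l\|+\theta\sqrt p\,t .
\]
The first inequality shows that $\V$ is closed. The second gives $\sum_l\|P_lf\|^2\le(1+p\theta)^2t^2\le\frac{25}{16}t^2$. So \eqref{light} holds with $\Lambda=3$.

\emph{Step 2: one coordinate.} Let $\psi_k$ be the projection of $s_k$ onto $\V_k\otimes\V_k$. The number $\mu=\|\psi_k\|^2$ does not depend on $k$. The operator on $L^2(I)$ with kernel $\sign(u-u')$ has eigenfunctions $e^{i\pi ju/\ell}$ and singular values $2\ell/(\pi|j|)$, where $j$ runs over the odd integers. Its compression to $W^\perp$ has squared Hilbert--Schmidt norm $\mu$ and differs from it by an operator of rank at most $2d$. The Eckart--Young theorem gives
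\[
\mu\ge\frac{8\ell^2}{\pi^2}\sum_{j>d}\frac1{(2j-1)^2}\ge\frac{4\ell^2}{\pi^2(2d+1)}\ge\frac{\ell^2}{8d}.
\]
Since $d\le p$, this implies $p\theta^2\le\sqrt\mu/5$.

\emph{Step 3: all coordinates.} For $k\ne l$, \eqref{cross} gives $\|(P_l\otimes P_l)\psi_k\|\le\theta^2\sqrt\mu$. Hence $|\langle\psi_k,s_l\rangle|\le\theta^2\sqrt\mu$ and $|\langle\psi_k,\psi_l\rangle|\le\theta^2\mu$. For a unit vector $v$, the kernel $\psi=\sum_kv_k\psi_k$ lies in $\V\otimes\V$, so
\[
v\T\Sigma_\V v\ge\frac{\langle\psi,Sv\rangle^2}{\|\psi\|^2}\ge\frac{(\mu-p\theta^2\sqrt\mu)^2}{(1+p\theta^2)\mu}\ge\frac\mu2 .
\]
Proposition~\ref{proj} yields $\gamma(12)\ge\ell^2/(32d)$. The theorem follows from Corollary~\ref{cor}(a) and $d\le\sqrt{pd}$. \qed

\section{Proof of Theorem \ref{ell}}

Let $h_a$ be the orthonormal Hermite polynomials for the standard normal law. We use the classical identities
\begin{gather}
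\E\,h_a(G_k)h_b(G_l)=\mathbf 1\{a=b\}\,\Sigma_{kl}^a,\label{mehler}\\
h_j\big(\sqrt\theta\,y-\sqrt{1-\theta}\,y'\big)=\sum_{a=0}^j(-1)^{j-a}\Big\{\binom ja\theta^a(1-\theta)^{j-a}\Big\}^{1/2}h_a(y)h_{j-a}(y').\label{addition}
\end{gather}
The squared Hermite coefficients $c_j$ of the sign function satisfy $\sum_jc_jt^j=\frac2\pi\arcsin t$. Thus $c_{2i+1}=\frac2\pi\binom{2i}i4^{-i}/(2i+1)$. Wallis' inequality $\binom{2i}i4^{-i}\ge\{\pi(i+\frac12)\}^{-1/2}$ gives $c_j\ge\frac12j^{-3/2}$ for odd $j$. Comparison with an integral yields
\begin{equation}\label{tail}
\sum_{j\ge J}c_j\ge\tfrac12(J+2)^{-1/2}\qquad\text{for real }J\ge1 .
\end{equation}

Put $d=\lceil\delta^{-2}\log(2p)\rceil$, so that $d\le4\delta^{-2}\log p$. For $k\ne l$, we have $|\Sigma_{kl}|\le\cos(\pi\delta/2)\le e^{-\delta^2}$. Gershgorin's theorem gives
\begin{equation}\label{gersh}
\tfrac12I_p\preceq\Sigma^{\circ a}\preceq\tfrac32I_p\qquad(a\ge d).
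\end{equation}

Take $\omega=(\xi,G)$ and $\mathcal F_k=\sigma(\xi,G_k)$. By \eqref{mehler}, the spaces $\mathcal C_a=\mathrm{span}\{h_a(G_k):k\le p\}$ are mutually orthogonal. Let $\V=L^2(\xi)\otimes\bigoplus_{a\ge d}\mathcal C_a$. For $f=\sum_{a\ge d}f_a$ with $f_a\in\mathcal C_a$,
\[
\sum_k\|\E(f\mid G_k)\|^2=\sum_{a\ge d}\sum_k\langle f_a,h_a(G_k)\rangle^2\le\sum_{a\ge d}\|\Sigma^{\circ a}\|\,\|f_a\|^2\le\tfrac32\|f\|^2 .
\]
Applying this conditionally on $\xi$ proves \eqref{light} with $\Lambda=3/2$.

Write $x_i=\xi_ig_i$ and $\theta=\xi_1^2/(\xi_1^2+\xi_2^2)$. Then $s_k=\sign(\sqrt\theta\,g_{1k}-\sqrt{1-\theta}\,g_{2k})$. Expand the sign function and apply \eqref{addition}. Projection onto $\V\otimes\V$ keeps exactly the terms with $d\le a\le j-d$. By \eqref{mehler},
\[
\Sigma_\V=\E\sum_jc_j\,\Pb(d\le B_j\le j-d\mid\theta)\,\Sigma^{\circ j},
\]
where $B_j$ is binomial with parameters $j$ and $\theta$.

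Let $\theta_*=\min(\theta,1-\theta)$, so that $\E\sqrt{\theta_*}=\kappa$. If $j\ge16d/\theta_*$, Chebyshev's inequality bounds the conditional probabilities of $B_j<d$ and of $j-B_j<d$ by $1/4$ each. All terms of the series are positive semidefinite, so we may discard the smaller values of $j$. By \eqref{tail} and \eqref{gersh},
\[
\lmin(\Sigma_\V)\ge\frac18\,\E\Big(\frac{16d}{\theta_*}+2\Big)^{-1/2}\ge\frac{\kappa}{8\sqrt{17d}}\ge\frac{\kappa\delta}{66\sqrt{\log p}} .
\]
Proposition~\ref{proj} gives $\gamma(6)\ge\lambda/132$, and Corollary~\ref{cor}(a) proves the lower bound.

For the upper bound, choose a pair with $|(\Sigma_1)_{kl}|=1-\delta$. One of the unit vectors $v=(e_k\pm e_l)/\sqrt2$ satisfies $\E\,v\T K_nv=\delta$. \qed

\section{Proof of Proposition \ref{sharp}}

We construct a test vector that depends on the sample. Let $H_j=\sqrt{j!}\,h_j$. For an integer $J\ge0$, put
\[
b(z)=\frac12\sum_{j=1}^J\frac{(-1)^j}{j!}H_{2j}(z).
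\]
This function is even. For standard normal $Z$, it satisfies $\E b(Z)=0$ and $\E b(Z)^2=\frac14\sum_{j=1}^J\binom{2j}j\le4^J/3$.

Index the coordinates by $0,\dots,q$, and let $f_i$ and $z_{ik}$ be the values of $F$ and $Z_k$ in the $i$th observation. Define
\[
w_0=1,\qquad w_k=-\frac{V_k}q,\qquad V_k=1+\sum_{i=1}^nb(z_{ik})\quad(1\le k\le q).
\]
The vector $w$ is symmetric in the observations and $|w|\ge1$. Hence
\[
\E\lmin(K_n)\le\E\Big(s_0-\frac1q\sum_{k=1}^qV_ks_k\Big)^2 .
\]

Put $t=\rho(f_1-f_2)/\sigma$, so that $s_0=\sign t$ and $s_k=\sign(t+z_{1k}-z_{2k})$. Given $t$, the variables $V_ks_k$ are i.i.d., with second moment at most $1+n4^J/3\le n4^J$. The terms $b(z_{ik})$ with $i\ge3$ do not contribute to their mean. The terms with $i=1$ and $i=2$ contribute equally, by the symmetry $(z_{1k},z_{2k})\mapsto(-z_{2k},-z_{1k})$. The conditional mean is therefore
\[
M(t)=\E\big[\{1+2b(Z)\}\sign(t+Z-Z')\big],
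\]
where the expectation is over independent standard normal $Z,Z'$. With $D=\sign-M$, we obtain
\begin{equation}\label{bv}
\E\lmin(K_n)\le\E D(t)^2+n4^J/q .
\end{equation}

Let $\nu$ be the signed measure $\nu(E)=\E[\{1+2b(Z)\}\mathbf 1\{Z-Z'\in E\}]$. It is even and has total mass one. Since $\E H_j(Z)e^{iuZ}=(iu)^je^{-u^2/2}$, its Fourier transform is
\[
\hat\nu(u)=e^{-u^2}\sum_{j=0}^J\frac{u^{2j}}{j!}.
\]
So $1-\hat\nu(u)$ is the probability that a Poisson variable with mean $u^2$ exceeds $J$. By Markov's inequality, it lies between $0$ and $\min\{1,u^2/(J+1)\}$.

The function $D$ has Gaussian tails, and its distributional derivative has Fourier transform $2(1-\hat\nu)$. Plancherel's theorem gives
\[
\int_\R D^2=\frac4\pi\int_0^\infty\frac{\{1-\hat\nu(u)\}^2}{u^2}\,du\le\frac{16}{3\pi\sqrt{J+1}} .
\]
The density of $t$ is at most $\sigma/(2\sqrt\pi\rho)$, and $\sigma/\rho=\tan(\pi\delta/2)\le2\delta$ for $\delta\le1/2$. As $16<3\pi^{3/2}$, we get $\E D(t)^2\le\delta/\sqrt{J+1}$. Choose $J=\lfloor\frac13\log(q/n)\rfloor$. Then $4^J\le\sqrt{q/n}$ and $J+1\ge\frac13\log(q/n)$, so \eqref{bv} proves the first assertion.

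If $\delta=1/2$, the off-diagonal entries of $\Sigma_1$ equal $1/2$ in row and column $0$, and $1/3$ elsewhere. Therefore
\[
v\T\Sigma_1v=\frac14v_0^2+\frac23\sum_{k\ge1}v_k^2+\frac13\Big(\frac32v_0+\sum_{k\ge1}v_k\Big)^2\ge\frac14|v|^2 ,
\]
which proves the second. \qed

\section{Proof of Proposition \ref{factor}}

Write $X=Y+\sigma Z$ with independent $Y\sim N(0,\Sigma-\sigma^2I_p)$ and $Z\sim N(0,I_p)$. Take $\omega=(Y,Z)$, $\mathcal F_k=\sigma(Y,Z_k)$ and $\V=\{f:\E(f\mid Y)=0\}$. For $f\in\V$, the variables $P_kf$ are its projections onto the mutually orthogonal spaces $L^2(Y,Z_k)\ominus L^2(Y)$. Hence \eqref{light} holds with $\Lambda=1$.

With $\omega_i=(y_i,z_i)$, the projection of $s_k$ onto $\V\otimes\V$ is
\[
\psi_k=s_k-\E(s_k\mid\omega_1,y_2)-\E(s_k\mid y_1,\omega_2)+\E(s_k\mid y_1,y_2).
\]
Given $(y_1,y_2)$, these variables are centered and independent, so $\Sigma_\V$ is diagonal. If conditioning on jointly Gaussian variables explains a fraction $r$ of the variance of $x_{1k}-x_{2k}$, then the conditional mean of $s_k$ has squared norm $\frac2\pi\arcsin r$. This is Grothendieck's identity for two conditionally independent copies. In the three terms above, $r$ equals $1-\sigma^2/2$, $1-\sigma^2/2$ and $1-\sigma^2$. Thus
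\[
\|\psi_k\|^2=\langle\psi_k,s_k\rangle=\varphi(\sigma).
\]
The lower bound follows from Proposition~\ref{proj} and Corollary~\ref{cor}(b) with $L=(n/\log p)^{1/2}$.

In the equicorrelated case all coordinates of $y_i$ coincide, and we treat $y_i$ as a scalar. Then
\[
s_k=\psi_k+a(y_1,z_{1k};y_2)-a(y_2,z_{2k};y_1),
\]
where $a(y_1,z_{1k};y_2)=\E(s_k\mid\omega_1,y_2)-\frac12\E(s_k\mid y_1,y_2)$. The function $a$ does not depend on $k$ or $p$. Given $\varepsilon>0$, approximate it within $\varepsilon$ in $L^2$ by a finite sum $\tilde a(y,z;y')=\sum_{j\le R}\alpha_j(y,z)\beta_j(y')$.

Form $K'$ in the same way as $K_n$, using the kernels $s_k-\tilde a(y_1,z_{1k};y_2)+\tilde a(y_2,z_{2k};y_1)$ in place of $s_k$. Then $K'\succeq0$ and $\E\tr K'\le p\{\varphi(\sigma)^{1/2}+2\varepsilon\}^2$. The quadratic forms of $K'$ and $K_n$ agree on the subspace
\[
\Big\{w:\ \sum_kw_k\alpha_j(y_i,z_{ik})=0\ \text{ for all }i\le n,\ j\le R\Big\},
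\]
whose dimension is at least $p-nR$. Hence $\lmin(K_n)\le\tr K'/(p-nR)$ for large $n$. Letting $p/n\to\infty$ and then $\varepsilon\to0$ gives $\limsup\E\lmin(K_n)\le\varphi(\sigma)$. Together with the lower bound, this proves convergence in probability. \qed

\section{Proof of Proposition \ref{third}}

Expanding each $f_k$ in Hermite polynomials and using \eqref{mehler} gives $\Lambda_0=\sup_{a\ge1}\|\Sigma^{\circ a}\|$. By the Schur product theorem, $(\|\Sigma\|I_p-\Sigma)\circ\Sigma^{\circ(a-1)}\succeq0$. So the supremum equals $\|\Sigma\|$.

Write $\arcsin t=t\,\Psi(t^2)$, where $\Psi(y)=\sum_ja_jy^j$ and $a_j=\binom{2j}j4^{-j}/(2j+1)$. These coefficients are the moments of $U^2\cos^2\Theta$, for independent uniform variables $U$ on $[0,1]$ and $\Theta$ on $[0,2\pi]$. They therefore form a positive log-convex sequence with $a_0=1$. For such a sequence, the theorem of Kaluza (1928) states that $1/\Psi(y)=1-\sum_{i\ge1}k_iy^i$ with all $k_i\ge0$. In particular, $a_j=\sum_{i=1}^jk_ia_{j-i}$ for $j\ge1$.

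Let $\sum_jb_jy^j$ be the power series of $\{\Psi(y)-\Psi(y/4)\}/\Psi(y)$. Then $b_0=0$, and for $j\ge1$,
\[
b_j=(1-4^{-j})a_j-\sum_{i=1}^jk_i(1-4^{i-j})a_{j-i}=\sum_{i=1}^jk_ia_{j-i}(4^{i-j}-4^{-j})\ge0 .
\]
All coefficients in the identity $\Psi(y)\sum_jb_jy^j=\sum_j(1-4^{-j})a_jy^j$ are nonnegative, so it holds for $0\le y\le1$. At $y=1$ it gives $\sum_jb_j=1-\Psi(1/4)/\Psi(1)=1/3$.

For Gaussian data, $\Sigma_3=\frac2\pi\{\arcsin(\Sigma)-2\arcsin(\Sigma/2)\}$ (Li, Wang and Wang, 2023). The identity above therefore reads
\[
\Sigma_3=\Sigma_1\circ Q,\qquad Q=\sum_jb_j\Sigma^{\circ2j}.
\]
The matrix $Q$ is positive semidefinite with diagonal entries $1/3$. By the Schur product theorem,
\[
\Sigma_3-\tfrac13\lmin(\Sigma_1)I_p=\{\Sigma_1-\lmin(\Sigma_1)I_p\}\circ Q\succeq0 .
\]
The last assertion now follows from Theorem~\ref{weak}(i). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

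Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} \textbf{48} 569--579.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} \textbf{21} 1275--1294.

Bandeira, A. S., Lodhia, A. and Rigollet, P. (2017). Mar\v cenko--Pastur law for Kendall's tau. \emph{Electron. Commun. Probab.} \textbf{22} 1--7.

Becchetti, L., Russo, M. and Skorupinski, R. (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.

Bousseyroux, P., Espana, T. and Smerlak, M. (2025). Another Mar\v cenko--Pastur law for Kendall's tau. arXiv:2503.18645.

Espana, T., Le Coz, V. and Smerlak, M. (2024). Kendall correlation coefficients for portfolio optimization. arXiv:2410.17366.

Gray, R. M. (2006). Toeplitz and circulant matrices: a review. \emph{Found. Trends Commun. Inf. Theory} \textbf{2} 155--239.

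Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \emph{Stochastic Process. Appl.} \textbf{150} 1037--1058.

Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. \emph{Bernoulli} \textbf{23} 23--57.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58} 13--30.

Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} \textbf{28} 161--170.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} \textbf{2015} 12991--13008.

Li, Z., Wang, C. and Wang, Q. (2023). On eigenvalues of a high-dimensional Kendall's rank correlation matrix with dependence. \emph{Sci. China Math.} \textbf{66} 2615--2640. arXiv:2109.13624.

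Mitra, R. and Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} \textbf{166} 1175--1194.

Panigrahi, A., Shetty, A. and Goyal, N. (2020). Effect of activation functions on the training of overparametrized neural nets. In \emph{International Conference on Learning Representations}.

Song, Z. (2026). Tight worst-case bounds for the smallest eigenvalue of ReLU NTK Gram matrices. Preprint.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. \emph{Bernoulli} \textbf{22} 1184--1226.

\endgroup
\end{document}
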